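\documentclass[11pt,letterpaper]{article}
\usepackage[hmargin=0.875in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt}
\setlist[itemize]{leftmargin=*,itemsep=1pt,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}

\title{When Must Constraints Be Convexified Together?\\ A Trichotomy for Programs with Binary Linking Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
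Some constraint families of a mixed-integer program strengthen a Dantzig--Wolfe bound only when they are convexified together. We characterize these families when the blocks of the program share only binary variables. The blocks themselves are arbitrary. The edges of the convex hull of each block define signed links between its variables, and the links form a signed digraph. We prove that all linking equations that lie on no odd closed walk can stay in the master problem without loss. Every other linking equation causes a loss in some unfolding, a program built from copies of the same blocks joined in the same way. We then prove a trichotomy. Either separate convexification gives the integer hull of every unfolding, or it does so once triangle inequalities on pairs of variables are added, or there are unfoldings with $N$ blocks whose integer hulls need $2^{\Omega(\sqrt N)}$ inequalities in every linear formulation. The case is determined by the faces of single blocks and by the digraph. In a model class with $r$ families of linking variables, every set of constraint families that can gain jointly contains such a set of at most $3r$ families. For $r=1$, this yields the matroid intersection theorem together with a converse. All of these results are unconditional.
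\end{abstract}

\section{Introduction}\label{sec:intro}

A Dantzig--Wolfe (DW) reformulation \citep{dw} begins with a decision about which constraints enter a common pricing problem. Two sets of constraints that are priced separately contribute the intersection of their convex hulls. Priced together, they contribute the convex hull of their intersection, which can be smaller and much harder to optimize over. A modeler therefore wants to know when the two differ, and how complicated the smaller one is.

\citet{lian} study the first question through zero-marginal groups, the sets of constraint families that improve the bound although none of their proper subsets does. They show that every nondecreasing rational set function that vanishes at $\emptyset$ occurs as the gain function of a program. They also show that a method that sees only the bounds of sets of bounded size needs $\Theta(k^w)$ evaluations to find a group of $w$ among $k$ families. They exhibit groups in three classical formulations and use language models to predict groups elsewhere. Their results leave open what property of the constraints creates a group.

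Two small examples suggest an answer. For binary variables, the rows $x_1\le x_2$ and $x_1+x_2\le1$ are each integral, but together they have the vertex $(\frac12,\frac12)$. The first row has an edge along which the variables move together, and the second has an edge along which they move oppositely. The three rows $x_i+x_j\le1$ of a triangle have a fractional vertex for a similar reason. In both examples, a cycle of such edges reverses the direction of movement an odd number of times. We prove that, when blocks share only binary variables, this is the only reason why joint convexification can be stronger than separate convexification. The blocks may be of any size, and their other variables may be integer or continuous.

Our converse statements concern unfoldings of a program, which are assembled from copies of its blocks and join two copies only where the originals are joined. They play the role of the other instances of the same model. There are three contributions.
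\begin{itemize}
\item \textbf{The constraints that belong together.} There is a unique largest set of linking equations that can stay in the master problem without weakening the bound on any unfolding. It consists of the equations that lie on no odd closed walk (Theorem~\ref{thm:odd}). Every family of a polyhedral zero-marginal group lies on an odd closed walk inside the group, and every odd closed walk produces such a group in an unfolding (Corollary~\ref{cor:groups}).
\item \textbf{The cost of convexifying them.} Exactly one of three cases holds: joint convexification adds nothing, or all that it adds follows from triangle inequalities, or it produces polytopes without linear formulations of polynomial size (Theorem~\ref{thm:tri}). Thus, if any linear formulation of polynomial size describes the integer hulls of all unfoldings, then one explicit formulation does.
\item \textbf{Groups of a model class.} A table of signs, computed for each family alone, decides which sets of families can ever gain jointly. The minimal such sets have at most $3r$ members, where $r$ is the number of families of linking variables. For $r=1$, generalized matroids and lattices are the only classes in which no pair gains (Proposition~\ref{prop:table}).
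\end{itemize}

\section{Related Literature}\label{sec:related}

\paragraph{Strength of DW relaxations.}
The relaxations that we study are those of \citet{geoffrion} and of the Lagrangian decomposition of \citet{gk}. \citet{lw} characterized the weakest and the strongest DW reformulations of the edge formulation of stable set through the odd cycles of the graph. Their result is exact for each graph and concerns one kind of row, whereas Theorem~\ref{thm:odd} allows arbitrary blocks. \citet{cdx} and \citet{ad} also consider arbitrary blocks with binary linking variables. They close the duality gap on trees of blocks by dualizing exponentially many nonlinear consistency constraints. We determine when no such constraints are needed and when constraints on pairs, with triangle inequalities, suffice.

\paragraph{Integral intersections, substitutes, and complements.}
The intersection of two matroid polytopes is integral \citep{edmonds}. \citet{dk} and \citet{bk} explain such theorems by the unimodularity of edge directions. We take from this literature the reading of edge directions as substitutes and complements. The closest result in spirit is that of \citet{jt}, for whom the essential obstruction to equilibrium in an exchange economy is an inconsistent sign between two bundles of goods. Their condition ranges over changes of basis and amounts to unimodularity. Ours involves only pairs of the original variables and depends on which blocks share them. In networks of contracts, existence theorems are known for substitutes \citep{hknow} and for complements \citep{ry}. Proposition~\ref{prop:table}(c) is related to the maximal-domain theorem of \citet{gs}.

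\paragraph{Classifications of linear relaxations.}
For valued constraint languages, \citet{ktz} characterized the exactness of the basic relaxation. \citet{tz17,tz18} showed that a fixed level of the Sherali--Adams hierarchy is exact or else no relaxation of polynomial size is. In that framework, any variable may occur in any number of constraints, so it does not distinguish bipartite matching from general matching or from set packing. Unfoldings preserve these distinctions. \citet{feder} studied the complexity of constraints with limited occurrences, and our lower-bound gadgets follow his idea of simulating fan-out. Cycle inequalities describe the hulls of pairwise models on series-parallel graphs \citep{bm,padberg}, and the middle case of Theorem~\ref{thm:tri} includes programs of unbounded treewidth. Its last case rests on the lower bounds of \citet{fmptw} and \citet{rothvoss}.

\section{Links, Junctions, and Unfoldings}\label{sec:model}

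We use the notation of \citet{lian}. A program is $\min\{cx:x\in X\}$, where $X\ne\emptyset$ is a mixed-integer set with rational data and finite bounds, integral for the integer variables. Its rows are partitioned into a set $F$ of families. The set $X_T$ keeps the bounds, the integrality conditions, and the rows of $T\subseteq F$. With $\LP$ the linear relaxation, $P_T=\LP\cap\conv(X_T)$, and the gain $g(T)$ is the minimum of $cx$ over $P_T$ minus its minimum over $\LP$. A set $W$ of at least two families is a \emph{zero-marginal group} if $g(W)>0$ and $g(S)=0$ for all $S\subsetneq W$. It is \emph{polyhedral} if one optimum of $\LP$ lies in every $P_S$ with $S\subsetneq W$. When the LP optimum is unique, every group is polyhedral.

A \emph{block} $b$ is a connected component of the rows of one family, and $X_b$ is the mixed-integer set that it defines on its variables. Variables in no row play no role and are ignored. A variable is \emph{shared} if it lies in at least two blocks. The program is \emph{binary-linked} if every shared variable is binary. All binary programs are binary-linked.

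\begin{definition}[links and junctions]\label{def:link}
A \emph{ported set} is a finite union $Y$ of polytopes with some distinguished coordinates, its \emph{ports}, that take values in $\{0,1\}$ on $Y$. A \emph{face} of $Y$ is the set of minimizers of a linear function on $Y$.
\begin{enumerate}
\item Two ports have a \emph{positive link} if some face projects onto $\{00,11\}$ on them, and a \emph{negative link} if some face projects onto $\{01,10\}$. A point \emph{violates} the link if its two values lie outside this pattern.
\item Three ports form a \emph{copy junction} if some face projects onto $\{000,111\}$, and a \emph{choice junction} if some face projects onto $\{100,010,001\}$, in both cases up to complementing ports.
\end{enumerate}
\end{definition}

Since the graph of a polytope is connected, two ports have a positive or negative link exactly when they change in the same or in opposite directions along an edge of $\conv(Y)$. Two ports may have both links or none. The ports of a junction are pairwise linked.

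A \emph{network} consists of ported sets, its \emph{nodes}, and of \emph{wires} that pair up their ports. A choice of one point in each node is \emph{consistent} if the two ports of every wire agree. The network of a binary-linked program has a node $X_b$ for every block, whose ports are its copies of the shared variables. It has a node $\{(0,\dots,0),(1,\dots,1)\}$ for every shared variable, with one port for each block that contains the variable. A wire joins this port to the copy in that block. The wires are thus the linking equations, and we identify $X$ with the set of consistent points.

\begin{definition}[odd wires and odd junctions]\label{def:odd}
The \emph{link digraph} $D$ of a network has the two orientations of every wire as its vertices. It has an arc of sign $\sigma$ from $e$ to $e'$ if $e$ enters a node at one port, $e'$ leaves that node at another port, and these ports have a link of sign $\sigma$. The sign of a walk is the product of the signs of its arcs, and a closed walk of negative sign is \emph{odd}. A wire is \emph{odd} if an odd closed walk traverses it. A junction is \emph{odd} if one odd closed walk traverses each of its three wires in both directions.
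\end{definition}

Walks may repeat vertices and arcs. Reversing a walk, together with the orientation of each of its wires, gives a walk of the same sign. Once the links and junctions of the single blocks are known, the strong components of $D$ and a parity search in each of them give the odd wires and the odd junctions in polynomial time.

\begin{definition}[unfolding]\label{def:unfold}
An \emph{unfolding} of a program is a program whose blocks are copies of blocks of the original, each in the family of its original. Copies of the same original variable may be identified, provided that no variable lies in two copies of the same block.
\end{definition}

Equivalently, one takes copies of nodes and joins some of their ports by copies of wires, using each port at most once. A port of a block that is not joined becomes an unshared variable. Every unfolding is feasible, because a point of $X$ can be copied into it. Odd wires and odd junctions of an unfolding are copies of odd wires and odd junctions of the original.

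\paragraph{Examples.}
A row $\sum_ix_i=1$ and a matroid have only negative links. A set closed under componentwise minimum and maximum has only positive links, because its faces and their projections are closed under the same operations. In facility location with binary assignments, the assignment block of a customer is of the first kind. The block $\{x_{ij}\le y_i\text{ for all }j\}$ of a facility is of the second. A closed walk through these two families is therefore odd when it passes an odd number of customers, as do the cycles behind the inequalities of \citet{ct}.

\section{The Constraints That Belong Together}\label{sec:together}

For a set $I$ of wires, let $X^I$ be the set of choices of points in the nodes that agree on all wires outside $I$, and let
\[
R_I=\conv(X^I)\cap\{\text{the ports of every wire in $I$ agree}\}\supseteq\conv(X).
\]
This is the DW relaxation that keeps the equations of $I$ in the master and convexifies everything else. Its pricing problem splits over the components of the network without $I$. When $I$ contains all wires, $R_I=\bigcap_{f\in F}\conv(X_{\{f\}})$.

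\begin{theorem}[odd wires]\label{thm:odd}
\leavevmode
\begin{enumerate}
\item In every network, feasible or not, $R_I=\conv(X)$ whenever no wire of $I$ is odd.
\item If a set $I$ of wires of a binary-linked program contains an odd wire, then $R_{I'}\ne\conv(X')$ in some unfolding $X'$, where $I'$ is the set of copies of wires of $I$.
\end{enumerate}
\end{theorem}

The proof of (a) imposes the equations one at a time. An equation between two ports commutes with convexification unless the ports have a negative link. The links that it creates arise from diagonals of parallelograms, so they are compositions of two earlier links, and their signs multiply. An equation on an odd wire can destroy the rule for the signs, but walks of both signs then exist. Part (b) unfolds an odd closed walk into a ring. Appendix~\ref{app:odd} gives the proofs for this section.

\begin{corollary}[zero-marginal groups]\label{cor:groups}
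Let the program be binary-linked.
\begin{enumerate}
\item If $T$ contains every family met by an odd closed walk, then $\conv(X)=\conv(X_T)\cap\bigcap_{f\notin T}\conv(X_{\{f\}})$.
\item Every family of a polyhedral zero-marginal group $W$ is met by an odd closed walk that uses only blocks of $W$.
\item The families met by an odd closed walk form a polyhedral zero-marginal group in some unfolding, for some objective, when every block is described by its convex hull.
\end{enumerate}
\end{corollary}

\paragraph{Model classes.}
A modeler usually knows which kinds of variables a constraint involves before the instance is known. A \emph{model class} gives, for each of $k$ constraint families, a possibly infinite collection of blocks, with every port labeled by one of $r$ \emph{variable families}. An \emph{assembly} takes copies of these blocks and identifies some ports of equal label, but never two ports from the same constraint family. An assembly may be infeasible. A set $W$ of families \emph{can gain} if $\conv(X_W)\ne\bigcap_{f\in W}\conv(X_{\{f\}})$ in some assembly.

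The \emph{link table} has an entry $(f,\alpha,\beta,\sigma)$ if a block of family $f$ has a link of sign $\sigma$ between ports labeled $\alpha$ and $\beta$. A \emph{table walk} is a cyclic sequence of entries in which each entry starts with the label at which the previous one ends and belongs to a different constraint family than the previous one. It is odd if its signs have a negative product.

\begin{proposition}[model classes]\label{prop:table}
\leavevmode
\begin{enumerate}
\item A set $W$ can gain if and only if its entries contain an odd table walk. Given the table, this is decidable in time polynomial in $k$ and $r$.
\item If $W$ can gain, then so can a subset of at most $3r$ of its families.
\item Let $r=1$ and $k\ge2$, let every variable be a port, and let every family have a link. Then no pair can gain if and only if all blocks are generalized matroids or all blocks are closed under componentwise minimum and maximum. In the first case every triple can gain, and in the second no set can.
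\end{enumerate}
\end{proposition}

Here a generalized matroid is a set of binary vectors whose convex hull has only edge directions $e_i$ and $e_i-e_j$ \citep[see][]{fujishige}. Part (c) contains the integrality of the matroid intersection polytope. It also shows that there is no analogue of that theorem that holds for three families and fails for some larger number.

\paragraph{Other linking variables.}
For an arbitrary program and a point $x$, let $C(x)$ be the set that fixes every shared continuous variable at its value in $x$ and restricts every shared integer variable $v$ to $\{\lfloor x_v\rfloor,\lfloor x_v\rfloor+1\}$. After a translation, the sets $X_b\cap C(x)$ share only binary variables, and Theorem~\ref{thm:odd}(a) gives the following alternative.

\begin{corollary}[arbitrary programs]\label{cor:general}
Let $x$ lie in the convex hull of every block but not in $\conv(X)$. Then $x$ lies outside the convex hull of one of the sets $X_b\cap C(x)$, or the network of these sets has an odd closed walk.
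\end{corollary}

The first case occurs at a setup row $x_1\le My$ with $x_1$ shared and $y=x_1/M$ fractional, as in lot sizing.

\section{The Cost of Convexifying Together}\label{sec:cost}

We measure the cost of a convex hull by its \emph{extension complexity}, the least number of inequalities of a polyhedron that projects onto it. The \emph{triangle relaxation} has a variable $z_{uv}=z_{vu}$ for every pair of shared variables, which stands for $|x_u-x_v|$, with $z_{vv}=0$. For every block $b$, the entries of $x$ and $z$ that belong to $b$ must lie in
\[
\conv\bigl\{\bigl(y,(|y_u-y_v|)_{u,v}\bigr):y\in X_b\bigr\}.
\]
In addition, all shared variables $u,v,w$, distinct or not, satisfy
\begin{equation}\label{eq:triangle}
z_{uw}\le z_{uv}+z_{vw},\qquad z_{uv}+z_{vw}+z_{uw}\le2 .
\end{equation}
This relaxation still convexifies each block by itself. On an unfolding with $N$ blocks it has $O(N^3)$ inequalities. Here and below, constants depend on the original program.

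\begin{theorem}[trichotomy]\label{thm:tri}
Every binary-linked program falls under exactly one of the following cases.
\begin{enumerate}
\item \emph{No odd wire.} On the program and on every unfolding, the intersection of the convex hulls of the families is the integer hull.
\item \emph{An odd wire but no odd junction.} This intersection is larger than the integer hull on some unfolding. On the program and on every unfolding, the triangle relaxation projects onto the integer hull.
\item \emph{An odd junction.} For every $n$, some unfolding with $O(n^2)$ blocks has an integer hull of extension complexity $2^{\Omega(n)}$. If a copy junction is odd, linear optimization over the unfoldings is also NP-hard.
\end{enumerate}
\end{theorem}

Case (a) and the first claim of (b) follow from Theorem~\ref{thm:odd}. In case (c), copies of the junction can be connected with either sign, which produces the perfect matching polytope or the correlation polytope (Appendix~\ref{app:hard}).

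The main work is the second claim of (b). The order of the strong components of $D$ directs some of the wires, in such a way that an incoming wire is linked only to outgoing ones. A fixed-point argument gives prices at which every node is almost indifferent to its incoming values. At these prices, each outgoing value follows at most one incoming value, so the remaining conflicts form disjoint cycles. The costs of repairing these cycles add up even when several cycles pass through one block, and the inequalities \eqref{eq:triangle} charge each of these costs in full (Appendix~\ref{app:triangle}).

\begin{example}[the middle case]\label{ex:middle}
Consider the block $u_1+v_1+v_2\ge1$, $u_2+v_1+v_2\le2$ on four binary variables. Two of its points that differ in both $u_1$ and $u_2$ are not adjacent, since another pair has the same midpoint. To obtain it, exchange $u_1$ between them if neither has $v=00$, exchange $u_2$ if neither has $v=11$, and exchange $v_2$ otherwise. So $u_1$ and $u_2$ have no link. Take any digraph without loops and with all in-degrees and out-degrees two, and place a block at each vertex. Along each arc, identify a $v$-variable of the tail with a $u$-variable of the head or with its complement. A walk that traverses a wire in the direction of its arc can never turn back, so no junction is odd. The triangle relaxation is therefore exact, whatever the treewidth of the digraph.
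\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Implications for automatic decomposition.}
The lower bound of \citet{lian} shows that the bounds of single families say nothing about their joint gain. Their faces say a great deal. A detector that knows the links can discard, without a column generation run, every candidate polyhedral group that violates Corollary~\ref{cor:groups}(b). Any superset of the true links keeps this test valid. By Corollary~\ref{cor:groups}(c), no test that is valid on all unfoldings can discard the families of an odd closed walk.

\paragraph{Scope.}
The exactness statements hold for the given program and every objective. The converse statements concern unfoldings or assemblies, so a particular program can have an odd wire and no gain. The trichotomy needs binary shared variables, and for other programs we prove only Corollary~\ref{cor:general}. Groups that are not polyhedral are not covered, but they require several LP optima and their gain already appears when their proper subsets are convexified separately and intersected. Links and junctions of blocks of bounded size can be enumerated, and we claim no efficient method for large blocks. Case (c) concerns the size of formulations and does not exclude efficient pricing, as matching shows.

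\section{Conclusion}\label{sec:conclusion}

When blocks share binary variables, the need to convexify them together comes from odd closed walks of pairwise links. These walks determine the linking equations that can always stay in the master. If no such walk passes a junction in all directions, triangle inequalities recover the integer hull. If one does, no linear formulation of polynomial size recovers it on all unfoldings.

\begin{thebibliography}{99}\small
\bibitem[Angulo and Dey(2026)]{ad} G. Angulo and S. S. Dey. Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665, 2026.
\bibitem[Baldwin and Klemperer(2019)]{bk} E. Baldwin and P. Klemperer. Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87:867--932, 2019.
\bibitem[Barahona and Mahjoub(1986)]{bm} F. Barahona and A. R. Mahjoub. On the cut polytope. \emph{Mathematical Programming}, 36:157--173, 1986.
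\bibitem[Cifuentes et~al.(2025)]{cdx} D. Cifuentes, S. S. Dey, and J. Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. In \emph{IPCO}, 2025.
\bibitem[Cornu\'ejols and Thizy(1982)]{ct} G. Cornu\'ejols and J.-M. Thizy. Some facets of the simple plant location polytope. \emph{Mathematical Programming}, 23:50--74, 1982.
\bibitem[Danilov and Koshevoy(2004)]{dk} V. I. Danilov and G. A. Koshevoy. Discrete convexity and unimodularity I. \emph{Advances in Mathematics}, 189:301--324, 2004.
\bibitem[Dantzig and Wolfe(1960)]{dw} G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. \emph{Operations Research}, 8:101--111, 1960.
\bibitem[Edmonds(1970)]{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.
\bibitem[Feder(2001)]{feder} T. Feder. Fanout limitations on constraint systems. \emph{Theoretical Computer Science}, 255:281--293, 2001.
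\bibitem[Fiorini et~al.(2015)]{fmptw} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 62(2), 2015.
\bibitem[Fujishige(2005)]{fujishige} S. Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.
\bibitem[Geoffrion(1974)]{geoffrion} A. M. Geoffrion. Lagrangean relaxation for integer programming. \emph{Mathematical Programming Study}, 2:82--114, 1974.
\bibitem[Guignard and Kim(1987)]{gk} M. Guignard and S. Kim. Lagrangean decomposition: a model yielding stronger Lagrangean bounds. \emph{Mathematical Programming}, 39:215--228, 1987.
\bibitem[Gul and Stacchetti(1999)]{gs} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87:95--124, 1999.
\bibitem[Hatfield et~al.(2013)]{hknow} J. W. Hatfield, S. D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp. Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy}, 121:966--1005, 2013.
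\bibitem[Jagadeesan and Teytelboym(2024)]{jt} R. Jagadeesan and A. Teytelboym. The economics of equilibrium with indivisible goods. arXiv:2412.07946, 2024.
\bibitem[Kolmogorov et~al.(2015)]{ktz} V. Kolmogorov, J. Thapper, and S. \v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing}, 44:1--36, 2015.
\bibitem[Lian et~al.(2026)]{lian} J. J. Lian, K. Chen, H. Qin, H. Chen, C. Zhang, and C.-P. Teo. Do language models know which constraints belong together? arXiv:2611.05726, 2026.
\bibitem[L\"ubbecke and Witt(2018)]{lw} M. E. L\"ubbecke and J. T. Witt. The strength of Dantzig--Wolfe reformulations for the stable set and related problems. \emph{Discrete Optimization}, 30:168--187, 2018.
\bibitem[Padberg(1989)]{padberg} M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. \emph{Mathematical Programming}, 45:139--172, 1989.
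\bibitem[Rostek and Yoder(2020)]{ry} M. Rostek and N. Yoder. Matching with complementary contracts. \emph{Econometrica}, 88:1793--1827, 2020.
\bibitem[Rothvoss(2017)]{rothvoss} T. Rothvoss. The matching polytope has exponential extension complexity. \emph{Journal of the ACM}, 64(6), 2017.
\bibitem[Thapper and \v{Z}ivn\'y(2017)]{tz17} J. Thapper and S. \v{Z}ivn\'y. The power of Sherali--Adams relaxations for general-valued CSPs. \emph{SIAM Journal on Computing}, 46:1241--1279, 2017.
\bibitem[Thapper and \v{Z}ivn\'y(2018)]{tz18} J. Thapper and S. \v{Z}ivn\'y. The limits of SDP relaxations for general-valued CSPs. \emph{ACM Transactions on Computation Theory}, 10(3), 2018.
\bibitem[Wainwright et~al.(2005)]{wjw} M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. \emph{IEEE Transactions on Information Theory}, 51:3697--3717, 2005.
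\end{thebibliography}

\appendix
\counterwithin{lemma}{section}

\section{Functions on Ports}\label{app:functions}

Let $\varphi:\{0,1\}^S\to\mathbb R$, written as a multilinear polynomial, and call the elements of $S$ its ports. A \emph{face} of $\varphi$ is the set of minimizers of $\varphi$ plus a linear function. Links and junctions are defined from these faces as in Definition~\ref{def:link}. A \emph{reduction} of $\varphi$ to $A\subseteq S$ is obtained by adding an affine function and minimizing over the ports outside $A$. Fixing ports is the special case in which their linear coefficients are large. A reduction of a reduction is a reduction. The faces of a reduction are projections of faces of $\varphi$, so its links and junctions are links and junctions of $\varphi$.

\begin{lemma}[two and three ports]\label{lem:small}
\leavevmode
\begin{enumerate}
\item If $x_ix_j$ has a negative (positive) coefficient in a reduction to $\{i,j\}$, then $i$ and $j$ have a positive (negative) link. No monomial of any reduction contains two ports without a link.
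\item If three ports form no junction, in particular if two of them have no link, then every reduction to them is an affine function plus a multiple of one product of two ports.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to an affine function, the reduction is a positive multiple of $[x_i\ne x_j]$ or of $[x_i=x_j]$, respectively. If $i$ and $j$ have no link, the second difference in $i$ and $j$ therefore vanishes for all values of the other ports, which gives the second claim.

(b) The convex hulls of the faces of the reduction are the cells of a polyhedral subdivision of $[0,1]^3$. The convex envelope of the reduction is affine on each cell and agrees with the reduction on $\{0,1\}^3$. Consider a two-dimensional cell that does not lie in the boundary of the cube. Three vertices of the cube that share no facet either have pairwise Hamming distance two or include two opposite vertices. In the first case, their plane contains no other vertex, and the cell is a choice junction. In the second case, their plane is $x_i=x_j$ or $x_i+x_j=1$ and meets the cube in a rectangle. If the cell were a triangle, one of its edges would join opposite vertices and be a copy junction. So every such cell is a full rectangle. All these rectangles have the center of the cube in their relative interior, so at most one is a cell. The envelope is thus affine on both sides of one such plane, and it equals an affine function plus a function of $x_i$ and $x_j$.
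\end{proof}

Let $Y$ be a nonempty ported set, $S$ a set of its ports, $c$ an objective, and $K>0$. The corresponding \emph{profile} is the function
\[
\varphi(x)=\min_{y\in Y}\bigl(cy+K\|x-y_S\|_1\bigr),\qquad x\in\{0,1\}^S .
\]

\begin{lemma}[profiles]\label{lem:profile}
Every link or junction of a profile is a link of the same sign or a junction of $Y$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the set of minimizers of $\varphi(x)+px$, and consider the pairs $(x,y)$ that minimize $cy+K\|x-y_S\|_1+px$. Minimizing over $x_j$ leaves a function of the binary coordinate $y_j$, which is affine. The points $y$ of the optimal pairs therefore form a face $\Psi$ of $Y$. If $|p_j|<K$, then $x_j=y_j$ in every optimal pair. If $p_j\ge K$, then $\Phi$ is closed under setting $x_j=0$, and if $p_j\le-K$, under setting $x_j=1$. In the pattern of a link or a junction, every port takes both values and no two points differ in exactly one port. Hence $|p_j|<K$ on the ports of such a pattern, and $\Phi$ and $\Psi$ have the same projection on them.
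\end{proof}

\section{Odd Wires}\label{app:odd}

\begin{lemma}[one equation]\label{lem:glue}
Let $u$ and $v$ be ports of a ported set $Y$, let $H=\{y:y_u=y_v\}$, and let $Y'=Y\cap H$.
\begin{enumerate}
\item If $u$ and $v$ have no negative link, then $\conv(Y')=\conv(Y)\cap H$.
\item Let two other ports $i$ and $j$ have a link of sign $\sigma$ in $Y'$ but not in $Y$. Then, possibly after exchanging $u$ and $v$, the set $Y$ has a link between $i$ and $u$ and a link between $v$ and $j$.
\item If $u$ and $v$ have no negative link, the two links in (b) can be chosen so that their signs have the product $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P=\conv(Y)$. A vertex of $P\cap H$ is a vertex of $P$, or a point at which an edge of $P$ crosses $H$. Along such an edge, $y_u-y_v$ runs from $1$ to $-1$, which is a negative link. So every vertex of $P\cap H$ is a vertex of $P$ and lies in $Y'$.

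(b) Let $c$ define the face of $Y'$ that gives the link. Let $\varphi$ be the profile of $Y$ on $\{i,j,u,v\}$ for $c$, with $K$ larger than the range of $c$ on $Y$. The minimizers of
\[
\varphi'(x_i,x_j)=\min_{t\in\{0,1\}}\varphi(x_i,x_j,t,t)
\]
are the two points of the link, so the coefficient of $x_ix_j$ in $\varphi'$ has the sign $-\sigma$.

Suppose that the conclusion fails. The links of $Y$ between $\{i,j\}$ and $\{u,v\}$ then contain no perfect matching, so one of the four ports has no link to the other pair. By symmetry, this port is $i$ or $v$, and we apply Lemmas~\ref{lem:profile} and~\ref{lem:small}(a). If it is $i$, then $\varphi=\varphi_1(x_i,x_j)+\varphi_2(x_j,x_u,x_v)$, and $\varphi'$ differs from $\min_{x_u,x_v}\varphi$ by a function of $x_j$. If it is $v$, then $\varphi=\varphi_1(x_i,x_j,x_u)+\varphi_2(x_u,x_v)$, and
\[
\varphi'=\min_{x_u,x_v}\bigl(\varphi+\ell(x_u)\bigr),\qquad \ell(t)=\varphi_2(t,t)-\min_{x_v}\varphi_2(t,x_v).
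\]
A function of one binary variable is affine, so in both cases $\varphi'$ is a reduction of $\varphi$. By the same two lemmas, $i$ and $j$ have a link of sign $\sigma$ in $Y$, a contradiction.

(c) By (a), the link comes from an edge $e$ of $P\cap H$ whose ends are vertices of $P$. Let $G$ be the smallest face of $P$ that contains $e$, so that $e=G\cap H$. Since $e$ is not an edge of $P$, the face $G$ is a polygon that does not lie in $H$, and $e$ is one of its diagonals. The map $(y_i,y_u-y_v)$ is injective on $G$, so the projection on some two ports is injective on $G$. It sends the vertices of $G$ into $\{0,1\}^2$. As $G$ has a diagonal, it is a parallelogram.

Let its sides be $d$ and $d'$, with $e$ in the direction $d+d'$. A port takes only two values on the vertices, so it changes along at most one of $d$ and $d'$. The function $y_u-y_v$ is constant along $d+d'$ but not on $G$. Hence one of $u$ and $v$ changes along $d$, and the other changes along $d'$ by the same amount. The ports $i$ and $j$ change along different sides, since otherwise one side would give their link in $Y$. We may therefore assume that $i$ and $u$ change along $d$, and $v$ and $j$ along $d'$. The two sides give links of signs $d_id_u$ and $d'_vd'_j$, whose product is $d_id'_j=\sigma$.
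\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
(a) Start with the product $Y$ of all nodes, and impose the equations of the wires one at a time, those of $I$ last. Call a port open if the equation of its wire has not been imposed. We maintain the following invariant.
\begin{quote}
If open ports $i$ and $j$ have a link of sign $\sigma$ in $Y$, then $D$ has a walk of sign $\sigma$ from the oriented wire that enters at $i$ to the oriented wire that leaves at $j$.
\end{quote}
Initially, every face of $Y$ is a product of faces, so every link lies within one node and is an arc of $D$.

Let the next wire have the ports $u$ and $v$. Its orientation that leaves at $u$ is the one that enters at $v$. If the wire is not odd, the invariant shows that $u$ and $v$ have no negative link. By Lemma~\ref{lem:glue}(c), every new link is then matched by the concatenation of two walks, with the right sign. If the wire is odd, Lemma~\ref{lem:glue}(b) gives a concatenated walk through this wire. Both orientations of the wire lie on odd closed walks, and inserting one of these corrects the sign if necessary. So the invariant is preserved.

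When all wires outside $I$ have been treated, $Y=X^I$. None of the remaining wires is odd, so Lemma~\ref{lem:glue}(a) applies in each remaining step and gives $R_I=\conv(X)$.

(b) Take an odd closed walk through a wire of $I$. Make one copy of the node of each of its arcs, and join the copies in a ring by copies of the wires of the walk. This is an unfolding $X'$. In each node, take a face that gives the link of its arc, and two points of this face with opposite values on the two joined ports. No point of $X'$ lies in all these faces, because the walk is odd. Let $c'$ be the sum of the linear functions that define the faces, and let $x^*$ consist of the midpoints of the chosen pairs. Then $c'x^*<c'x$ for all $x\in X'$.

Deleting one wire of $I'$ leaves a path. On it, the chosen points combine into two complementary consistent choices, whose midpoint is $x^*$. All joined ports have the value $\frac12$ in $x^*$. Hence $x^*\in R_{I'}\setminus\conv(X')$.
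\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
(a) Apply Theorem~\ref{thm:odd}(a) to the set of wires at the blocks of the families outside $T$.

(b) Suppose that no such walk meets $f\in W$. Part (a), applied to the program $X_W$ with $T=W\setminus\{f\}$, gives $P_W=P_{W\setminus\{f\}}\cap P_{\{f\}}$. This set contains an LP optimum because $W$ is polyhedral, which contradicts $g(W)>0$.

(c) Take the ring, the objective $c'$, and the point $x^*$ from the proof of Theorem~\ref{thm:odd}(b), and let $W$ be the set of families on the ring. Consecutive blocks share a variable, so $|W|\ge2$. With the blocks described by their convex hulls, $x^*$ is an LP optimum and $g(W)>0$. Dropping a family breaks the ring into paths, so $x^*\in P_S$ for every $S\subsetneq W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
(a) An odd closed walk in an assembly gives an odd table walk, so Theorem~\ref{thm:odd}(a) proves one direction. Conversely, join blocks that witness the entries of an odd table walk in a ring. The ring is an assembly, and the proof of Theorem~\ref{thm:odd}(b) applies to it. Table walks are the closed walks of a signed digraph on the $kr$ pairs of a label and the next constraint family, so a parity search decides the condition.

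(b) Take a shortest odd table walk in $W$. It suffices to show that it visits no label more than three times. Otherwise, cut it at the visits of such a label into segments $S_1,\dots,S_m$ with $m\ge4$. An odd run of fewer than $m$ consecutive segments begins and ends in the same constraint family, since it would otherwise be a shorter odd table walk. In particular, every odd segment has such a family, which we call its color.

Suppose that only one segment is odd, say $S_1$, with color $f$. The runs $S_1S_2$ and $S_3\cdots S_mS_1$ show that $S_2$ ends in $f$ and that $S_3$ begins in $f$, which is impossible. So the number of odd segments is odd and at least three. The run from one odd segment up to, but excluding, the next ends in the color of the first. Successive odd segments therefore have different colors. A proper coloring of an odd cycle uses at least three colors, and three odd segments of different colors form a shorter odd table walk.

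(c) Links of opposite signs in two families form an odd table walk. Since every family has a link, no pair can gain exactly when all links have the same sign. If all are negative, any three families give an odd table walk. If all are positive, there is none.

All links of a block are negative exactly when every edge changes one coordinate, or two coordinates in opposite directions. It remains to show that a block with only positive links is closed under maximum, the case of the minimum being symmetric. Given points $x$ and $y$, pass to the face that fixes the coordinates in which they agree. The ends of every edge are comparable, so the sum of the coordinates has a unique maximizer $t$ on this face. Improving edge paths from $x$ and from $y$ reach $t$ and only raise coordinates. Hence $t\ge x$ and $t\ge y$, and $t$ is their maximum.
\end{proof}

\section{Exactness of the Triangle Relaxation}\label{app:triangle}

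We first study one function $\varphi(w,o)$. Its ports are divided into \emph{sources}, with values $w$, and \emph{outputs}, with values $o$. Some sources are \emph{inputs}, and no input has a link to another source. Let $s$ be the part of $w$ on the sources that are not inputs. For prices $p$ on the outputs, Lemma~\ref{lem:small}(a) gives
\begin{equation}\label{eq:h}
h^p(w):=\min_o\bigl(\varphi(w,o)+po\bigr)=\psi^p(s)+\sum_{a\text{ input}}\pi_a(p)\,w_a .
\end{equation}
The function $\psi^p$ is a reduction of $\varphi$. Each $\pi_a$ is continuous and bounded in absolute value by the range of $\varphi$. Call $p$ \emph{generic} if, for every $w$, the numbers $\varphi(w,o)+po$ are distinct for distinct $o$. This excludes finitely many hyperplanes. At a generic $p$, an output $j$ \emph{follows} an input $a$ if its optimal value is $w_a$ for all $w$, or $1-w_a$ for all $w$.

\begin{lemma}[one node]\label{lem:node}
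Let $p$ be generic.
\begin{enumerate}
\item The optimal value of an output $j$ is independent of the inputs, or $j$ follows one input $a(j)$. In the second case, $a(j)$ and $j$ have a link that the optimal values never violate.
\item Let $J$ be a set of outputs that follow distinct inputs. Then
\[
\min_{o_i,\;i\notin J}\bigl(\varphi(w,o)+po\bigr)-h^p(w)=\sum_{j\in J}\rho_j(w_{a(j)},o_j),
\]
where each $\rho_j$ is nonnegative and vanishes unless the link of (a) is violated.
\item In the minimum of (b), the optimal value of an output $i\notin J$ depends only on $s$, on $o_J$, on the inputs $a(J)$, and on the input that $i$ follows, if there is one.
\end{enumerate}
\end{lemma}

\begin{proof}
On a neighborhood $U$ of $p$, the order of the numbers $\varphi(w,o)+po$ does not change for any $w$. On $U$, a minimum over some of the outputs is therefore affine in the prices, and its derivative in $p_i$ is the optimal value of $o_i$.

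(a) Differentiating \eqref{eq:h} in $p_j$ shows that the optimal value of $o_j$ has the form $\gamma(s)+\sum_a\kappa_aw_a$. This value always lies in $\{0,1\}$. If some $\kappa_a$ is nonzero, it is thus identically $w_a$ or identically $1-w_a$. Fix the other sources and minimize over the other outputs. In the first case, the resulting function $\chi(w_a,o_j)$ has $\chi(0,0)<\chi(0,1)$ and $\chi(1,1)<\chi(1,0)$. So $w_ao_j$ has a negative coefficient, and Lemma~\ref{lem:small}(a) gives a positive link. The second case is symmetric.

(b) and (c). For $L\subseteq J$, let $H_L(w,o_L)$ be the minimum of $\varphi+po$ over the outputs outside $L$. It is a reduction of $\varphi$, and $H_\emptyset=h^p$. We show by induction on $|L|$ that, for all prices in $U$,
\begin{equation}\label{eq:ind}
H_L-H_\emptyset\ \text{ depends on $(w,o_L)$ only through $(w_{a(L)},o_L)$.}
\end{equation}
Assume \eqref{eq:ind} for $L$, and differentiate it in $p_i$ for $i\notin L$. Fixing $o_L$ thus changes the optimal value of $o_i$ by a function of $(w_{a(L)},o_L)$. For $L=J$, this will prove (c).

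Now let $j\in J\setminus L$. The change in the optimal value of $o_j$ does not depend on $w_{a(j)}$, and the new value is binary for both values of $w_{a(j)}$. So the change is zero, and $j$ still follows $a(j)$ when $o_L$ is fixed. Let $t\ne a(j)$ be a source. In $H_{L\cup\{j\}}$, fix all ports except $a(j)$, $j$, and $t$. As in (a), the product $w_{a(j)}o_j$ has a nonzero coefficient. The ports $a(j)$ and $t$ have no link, so by Lemma~\ref{lem:small}(b) this product is the only nonlinear term. This holds for every $t$ and all fixed values. For fixed $o_L$, the function $H_{L\cup\{j\}}$ is hence a function of $(w_{a(j)},o_j)$ plus a function of the other sources. Since $H_L=\min_{o_j}H_{L\cup\{j\}}$,
\begin{equation}\label{eq:step}
H_{L\cup\{j\}}-H_L\ \text{ depends only on $o_L$, $o_j$, and $w_{a(j)}$.}
\end{equation}
This completes the induction.

Let $G=H_J-H_\emptyset\ge0$, a function of $(w_{a(J)},o_J)$. By \eqref{eq:step} with $L=J\setminus\{j\}$, no monomial of $G$ contains $o_j$ and an input other than $a(j)$. By Lemma~\ref{lem:small}(a), no monomial contains two inputs. Therefore
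\[
G=\gamma(o_J)+\sum_{j\in J}w_{a(j)}\lambda_j(o_j)
\]
for some functions $\gamma$ and $\lambda_j$. Let $\omega_j(o_j)$ be the value of $w_{a(j)}$ that does not violate the link. When $w_{a(j)}=\omega_j(o_j)$ for all $j$, the values $o_J$ are optimal and $G=0$. This determines $\gamma$ and gives $G=\sum_j\rho_j$ with $\rho_j=(w_{a(j)}-\omega_j(o_j))\lambda_j(o_j)$. Each $\rho_j$ is nonnegative, because $G\ge0$ and the other terms can be made zero.
\end{proof}

A \emph{system} consists of functions $\varphi_\nu$, its nodes, of wires that pair up their ports, and of a probability distribution $\mu_\nu$ on the port values of each node. We require that the two ports of each wire have the same mean. We also require that, for every odd closed walk in the link digraph of the functions,
\begin{equation}\label{eq:walk}
\sum_{\text{arcs of the walk}}\Pr[\text{the link of the arc is violated}]\ge1,
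\end{equation}
where each probability refers to the distribution of the node of the arc. The \emph{excess} of an assignment $\xi$ of binary values to the wires is $\sum_\nu\varphi_\nu(\xi)-\sum_\nu\E_{\mu_\nu}\varphi_\nu$. Reductions create no links, so \eqref{eq:walk} persists when nodes are replaced by reductions with the marginal distributions.

\begin{lemma}[directed wires]\label{lem:directed}
Let some wires of a system be directed. Call a port an input or an output if a directed wire enters or leaves there, and suppose that inputs have links only to outputs. For every $\varepsilon>0$, there are reductions $\psi_\nu$ of the $\varphi_\nu$ to the remaining ports with the following property. Every assignment $s$ of the undirected wires extends to an assignment whose excess is at most $\varepsilon$ plus the excess of $s$ in the system of the $\psi_\nu$.
\end{lemma}

\begin{proof}
Give every directed wire a price. The node that the wire leaves uses it as the price of that output. The node that the wire enters assigns to it the coefficient $\pi_a$ of \eqref{eq:h}. This defines a bounded continuous map $p\mapsto\pi(p)$, a one-directional form of the min-sum update \citep[see][]{wjw}. It has a fixed point by Brouwer's theorem. Near the fixed point, choose $p$ generic at every node and with $\|\pi(p)-p\|_1\le\varepsilon$. Let $\psi_\nu=\psi_\nu^p$ and $r_\nu=\varphi_\nu+po-h_\nu^p\ge0$. For every assignment $\xi$,
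\[
\sum_\nu\varphi_\nu(\xi)=\sum_\nu r_\nu(\xi)+\sum_\nu\psi_\nu(\xi)+\sum_{e\text{ directed}}(\pi_e(p)-p_e)\,\xi_e .
\]
The same identity holds for the expectations, with $\xi_e$ replaced by the common mean of the ports of $e$. The last sum contributes at most $\varepsilon$ to the excess. It remains to extend $s$ so that $\sum_\nu r_\nu(\xi)\le\sum_\nu\E r_\nu$.

By Lemma~\ref{lem:node}(a), each directed wire follows at most one directed wire. The cycles of this relation are therefore disjoint, and each is a closed walk of links. At every node, let $J$ be the set of outputs on these cycles. They follow distinct inputs, and $a(J)$ is the set of all inputs of the node that lie on cycles. Lemma~\ref{lem:node}(b) gives $r_\nu\ge\sum_{j\in J}\rho_j$. For an odd cycle $C$, let $\theta_C$ be the least value that one of its functions $\rho_j$ takes at a violating pair of values. By \eqref{eq:walk},
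\[
\sum_\nu\E r_\nu\ge\sum_{C\text{ odd}}\theta_C .
\]

On each even cycle, choose values that violate no link. On each odd cycle, start with the violating pair that attains $\theta_C$, and continue around the cycle without violating another link. This closes up because the cycle is odd. Order the remaining directed wires so that each comes after the wire that it follows. By Lemma~\ref{lem:node}(c), they can be given their optimal values in this order. Then $r_\nu(\xi)=\sum_{j\in J}\rho_j$ at every node, and $\sum_\nu r_\nu(\xi)=\sum_{C\text{ odd}}\theta_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(b)]
No unfolding has an odd junction, so it suffices to treat the program itself. Let $(x,z)$ satisfy the triangle relaxation, and let $c$ be any objective. We show that $\min_{y\in X}cy\le cx$.

\emph{The system.} Assign the coefficient of each variable to one block that contains it. Let $\varphi_\nu$ be the profile of node $\nu$ on all its ports, with $K$ larger than the sum of the ranges of the objectives of the blocks. The minimum of $\sum_\nu\varphi_\nu(\xi)$ over all assignments is then $\min_{y\in X}cy$. Each block has a distribution on $X_b$ with mean $x$ and with $\Pr[y_u\ne y_v]=z_{uv}$. The node of a variable $v$ gets the distribution with mean $x_v$. The induced distributions on the ports satisfy $\sum_\nu\E\varphi_\nu\le cx$.

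Let $\delta^+_{uv}=z_{uv}$ and $\delta^-_{uv}=1-z_{uv}$. In a block, these are the probabilities of violating a positive and a negative link. The inequalities \eqref{eq:triangle} state that $\delta^{\sigma\tau}_{uw}\le\delta^\sigma_{uv}+\delta^\tau_{vw}$ for all signs $\sigma$ and $\tau$. By Lemma~\ref{lem:profile}, all links of the profiles are links of the network, so those of variable nodes are positive. Along an odd closed walk, the probabilities therefore sum to at least $\delta^-_{vv}=1$. This proves \eqref{eq:walk}. It remains to find assignments whose excess is below any given positive number.

\emph{Directing the wires.} Number the strong components of $D$ so that no arc leads to a smaller number, and let $\rk(e)$ be the number of the component of $e$. Write $\bar e$ for the reverse of $e$. Direct a wire as $e$ if $\rk(e)>\rk(\bar e)$, and leave it undirected if $e$ and $\bar e$ lie in the same component. Let $e$ enter a node at $i$, let $e'$ leave it at $j$, and let $i$ and $j$ have a link. Then $D$ has arcs from $e$ to $e'$ and from $\bar e'$ to $\bar e$. If $i$ is an input, then
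\[
\rk(\bar e')\le\rk(\bar e)<\rk(e)\le\rk(e'),
\]
so $j$ is an output. If both wires are undirected, the same two arcs show that they lie in the same component.

Lemma~\ref{lem:directed} thus applies and leaves the functions $\psi_\nu$ on the undirected wires. By Lemma~\ref{lem:small}(a), each $\psi_\nu$ is a sum of functions $\psi_{\nu,B}$, one for each component $B$, on the ports whose wires lie in $B$. Each summand is a reduction of $\psi_\nu$. So the system splits into one system for each such component, and the excesses add up.

\emph{A component without an odd closed walk.} Replace $\psi_{\nu,B}$ by the ported set $\{(s,t):s\text{ binary},\ \psi_{\nu,B}(s)\le t\le M\}$ for a large $M$. Each face of this set projects onto a face of $\psi_{\nu,B}$ or onto a subcube, so the resulting network has no odd wire. The points $(\E s,\E\psi_{\nu,B})$ lie in the convex hulls of its nodes and agree on all wires. By Theorem~\ref{thm:odd}(a), they are an average of consistent points. One of these has an excess of at most zero.

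\emph{A component with an odd closed walk.} Since $B$ is strongly connected, it has an odd closed walk through all its vertices. These include both orientations of each of its wires. A junction of $\psi_{\nu,B}$ would therefore be an odd junction of the program, by Lemma~\ref{lem:profile}. By Lemma~\ref{lem:small}(b), all third differences of $\psi_{\nu,B}$ vanish, so it is quadratic, and no two of its products share a port. Split it into functions of at most two ports each. The system then consists of paths and cycles. Direct each of them consistently, so that every node has at most one input and no undirected port. Lemma~\ref{lem:directed} gives an assignment of excess at most $\varepsilon$.

The total excess is at most $\varepsilon$ times one plus the number of components, and $\varepsilon>0$ is arbitrary.
\end{proof}

\section{Unfoldings at an Odd Junction}\label{app:hard}

We use two lower bounds. For even $n$, the perfect matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$ \citep{rothvoss}. The same holds for the correlation polytope $\conv\{(x_ix_j)_{i\le j}:x\in\{0,1\}^n\}$ \citep{fmptw}. Passing to a face or to an affine image does not increase the extension complexity.

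\begin{proof}[Proof of Theorem~\ref{thm:tri}(c)]
Let the odd junction lie in the node $\nu$, and let $\Gamma$ be an odd closed walk that traverses its three wires in both directions. Between any two vertices of $\Gamma$ there are walks of both signs and of bounded length: follow $\Gamma$, with or without one additional full turn. We build unfoldings from copies of nodes and restrict each copy to one of its faces. These restrictions define a face of the integer hull.

A \emph{junction copy} is a copy of $\nu$ restricted to the face of the junction. Let $i$ and $j$ be junction ports of two junction copies. Take a walk of sign $\sigma$ from the oriented wire that leaves $\nu$ at $i$ to the oriented wire that enters $\nu$ at $j$. Make a fresh copy of the node of each arc, restrict it to the face of its link, and join these copies in a \emph{chain} between the two ports. The chain allows exactly the values with $x_i=x_j$ if $\sigma$ is positive, and exactly those with $x_i=1-x_j$ if $\sigma$ is negative. Both signs are available, so we may disregard the complementations in the definition of a junction.

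\emph{Choice junction.} Junction copies and chains realize every system of equations $\ell_1+\ell_2+\ell_3=1$, where the $\ell_i$ are binary variables or their complements and each variable occurs in two equations. An equation $x_1+\dots+x_d=1$ with $d\ge4$ is equivalent to
\[
x_1+x_2+(1-t_2)=1,\quad t_2+x_3+(1-t_3)=1,\quad\dots,\quad t_{d-2}+x_{d-1}+x_d=1,
\]
with binary partial sums $t_i$. Apply this to the degree equations of the perfect matchings of $K_n$, with $n$ rounded up to an even number. The resulting unfolding has $O(n^2)$ blocks, and a face of its integer hull projects onto the perfect matching polytope.

\emph{Copy junction.} A path of $m$ junction copies joined by chains has $m+2$ free junction ports, all of which carry one binary value. So a variable can be used any number of times.

Since $\Gamma$ is odd, a point of $X$ violates one of its links. Let $u$ and $v$ be the ports of this link. After complementing ports, the link has the pattern $\{00,11\}$ and the point has the values $10$. Let $c$ define the face of the link, and minimize $cy-\lambda(y_u-y_v)$ over the node as $\lambda$ increases from zero. At the first $\lambda$ at which a point with the values $10$ is optimal, the optimal face projects onto $\{00,11,10\}$. Build a chain that passes this link, and use the larger face at that passage. The chain forbids exactly one of the four pairs of values at its ends. By choosing the signs of its two halves, we can make this any of the four.

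Now take binary variables $x_1,\dots,x_n$, and $y_{ij}^{\alpha\beta}$ for $i<j$ and $\alpha,\beta\in\{0,1\}$. Use such chains to require that $y_{ij}^{\alpha\beta}=1$ implies $x_i=\alpha$ and $x_j=\beta$. This takes $O(n^2)$ blocks. On the resulting face, the inequalities $\sum_{\alpha,\beta}y_{ij}^{\alpha\beta}\le1$ are valid. Setting them to equality gives a smaller face, whose integer points have $y_{ij}^{11}=x_ix_j$ with $x$ arbitrary. This face projects onto the correlation polytope.

Linear optimization over the correlation polytope contains the maximum cut problem. The unfolding is built in polynomial time, and optimization over a face of its integer hull reduces to optimization over the hull by adding a large multiple of a function that defines the face. This proves NP-hardness.
\end{proof}

\end{document}
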